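\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\saw}{\operatorname{saw}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\ok}{\operatorname{ok}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\rnd}[1]{\lfloor #1\rceil}

\begin{document}

\title{\textbf{Near-Optimal Evaluation Complexity of Derivative-Free
Bound-Constrained Nonconvex Quadratic Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a power of $\log n$, how many function evaluations are needed to find an $\epsilon$-approximate KKT point of a nonconvex quadratic in $n$ variables under bound constraints. Let $L$ bound the norm of the Hessian and let $\Gamma$ bound the optimality gap at the origin. Suppose that the feasible set is the nonnegative orthant or a box $[0,u]$ with sides at least $\sqrt{\Gamma/L}$, that $n$ is large, and that $L\Gamma\epsilon^{-2}$ exceeds a fixed power of $\log n$. Then the worst-case number of evaluations is $\min\{n^2,\,nL\Gamma\epsilon^{-2}\}$, up to such a power. The lower bound holds for all randomized methods, with exact values and infeasible evaluations allowed, and even for arbitrary adaptive linear measurements of the coefficients. Thus, on this class, no use of curvature gains more than a polylogarithmic factor over the better of finite differences and full quadratic interpolation. If either the bounds or the nonconvexity are removed, $\mathcal{O}(n\sqrt{L\Gamma}\epsilon^{-1})$ evaluations are known to suffice.
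\end{abstract}

\section{Introduction}

\subsection{Problem and Contributions}

This paper concerns the problem
\begin{equation}\label{eq:problem}
\text{Minimize } f(x)\quad\text{subject to } x\in\Omega,
\end{equation}
when $\Omega\subseteq\R^n$ is a known closed convex set and only the values of $f$ are available. Suppose that $\nabla f$ is $L$-Lipschitz and that the initial optimality gap is at most $\Gamma$. Given $L$, the finite-difference trust-region method TRFD-S of Davar and Grapiglia \cite{DG} reaches an $\epsilon$-approximate stationary point within $\mathcal{O}(nL\Gamma\epsilon^{-2})$ evaluations, provided that its model Hessians have norm $\mathcal{O}(L)$. If $\Omega$ is a box, all the evaluations can be made at feasible points. Bounds with the same power of $\epsilon$ hold for interpolation-based methods \cite{HR,CS}.

A main ingredient of TRFD-S is a quadratic model whose curvature is learned from function values. Powell's BOBYQA \cite{Powell} rests on the same idea. However, the bound above is no better than that of a method which ignores curvature. One would like to know whether a sharper analysis, or a better way of learning the Hessian, could improve it.

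The most favorable test is an objective that is itself quadratic, so that curvature information never becomes outdated. Without constraints, such an objective is convex if it is bounded below, and $\mathcal{O}(n\sqrt{L\Gamma}\epsilon^{-1})$ evaluations suffice \cite{KF}. The same is true for convex quadratics with constraints \cite{LPR}. In all cases, $(n+1)(n+2)/2$ evaluations identify $f$.

We show that for nonconvex quadratics with bounds there is essentially nothing between finite differences and complete identification. Let $\Omega$ be $\R^n_+$ or a box $[0,u]$ with sides at least $\sqrt{\Gamma/L}$, and measure the gap at the origin. There is an absolute constant $C$ such that, for large $n$ and $L\Gamma\epsilon^{-2}\geq\log^Cn$, every randomized method needs
\begin{equation}\label{eq:intro}
\frac{\min\{n^2,\ nL\Gamma\epsilon^{-2}\}}{\log^Cn}
\end{equation}
evaluations in the worst case to find a point with projected gradient of norm at most $\epsilon$ (Theorem \ref{thm:main}). This is tight up to the denominator. For example, on $[0,1]^n$ with $L=\Gamma=1$, the accuracy $\epsilon=n^{-1/2}$ already costs almost as much as recovering the whole Hessian. The result covers the stationarity measure $\psi_r$ of \cite{DG} at the radius $r=\epsilon/L$; for larger radii we obtain a weaker bound (Remark \ref{rem:radius}). The constant $C$ and the threshold on $n$ are large, and we do not optimize them.

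The closest lower bounds are of two kinds. Those of the first kind count gradients. An $\epsilon^{-2}$ bound for non-quadratic functions is due to Carmon et al.\ \cite{CDHS}, and it was recently obtained in fixed dimension \cite{OPW,ZLS}. Without constraints, a Lipschitz Hessian lowers the exponent to $7/4$ \cite{guilty}. With constraints, the preprint \cite{barrier} proves an $\epsilon^{-2}$ bound for deterministic first-order methods, using a quadratic objective and a known feasible set. These results do not give the factor $n$. Bounds of the second kind count exact function values. In particular, Dorn et al.\ \cite{Dorn} show that minimizing a \emph{convex} quadratic to accuracy $\epsilon_f$ takes on the order of $n\min\{n,\sqrt{LR^2/\epsilon_f}\}$ values, where $R$ bounds the norm of a minimizer. To our knowledge, \eqref{eq:intro} is the first bound for quadratics that contains the product of $n$ and $\epsilon^{-2}$.

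The difficulty is that a quadratic has no locality: a single evaluation can involve all of its unknown coefficients. The proof has four steps.
\begin{enumerate}
\item We hide a sequence of $T$ labels in a table of about $T$ cells, by tabulation hashing \cite{PT}, so that finding the last label takes about $T$ reads.
\item We encode each bit of the table as a vector of dimension about $n$, so that $Q$ linear measurements are worth only about $Q/n$ reads. This is a simulation theorem in the spirit of query-to-communication lifting \cite{CFKMP}. It uses the smoothing property of discrete Gaussians \cite{MR}, which was applied to linear sketches in \cite{GLWYZ}. It also uses the fact that orthonormal measurements of a Gaussian perturbation see fresh noise, as in \cite{perceptron}.
\item We build a potential on $\log_2T+1$ scales, with range about $T$, whose approximate stationary points all display the last label. Earlier related constructions are Bennett's checkpoints \cite{Bennett}, the embedding of paths in continuous local search \cite{HY}, and the multiscale paths of \cite{OPW}.
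\item We compute this potential by networks of bounded depth and turn them into one quadratic on the orthant. The penalty we use, and the observation that its KKT conditions perform backpropagation, come from the CLS-completeness proof of Fearnley et al.\ \cite{FGHS}. That proof works at exponentially small accuracy. Here the layers have width about $n$, yet all norms and inverse tolerances must be polylogarithmic, and the quadratic must depend affinely on the encoded table.
\end{enumerate}

\subsection{Contents}

Section \ref{sec:2} specifies the problem class and the oracle model, and gives the upper bound. Section \ref{sec:3} carries out the four steps above. Section \ref{sec:4} derives the lower bound and its consequences.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $t_+=\max\{t,0\}$, $t_-=(-t)_+$, and $\oplus$ for addition modulo $2$. Scalar functions act on vectors entrywise. The relation $a=e^{\pm\delta}b$ means $e^{-\delta}b\leq a\leq e^{\delta}b$. The rounding $\rnd z$ has entry $1$ where $z_i>1/2$ and $0$ elsewhere.

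Throughout, $s=\log n$ and $n$ is sufficiently large. A quantity is \emph{moderate} if its absolute value is at most $s^{C}$ for an absolute constant $C$. A \emph{tolerance} is a number in $(0,1]$ with moderate reciprocal. The letter $\Lambda$ denotes a moderate number that may change between occurrences.

\section{Assumptions and Auxiliary Results}\label{sec:2}

Given $L,\Gamma,\epsilon>0$, the problem class is defined by two assumptions.
\begin{mdframed}
\textbf{A1.} $\Omega$ is closed and convex, and $\{x\in\R^n_+:\|x\|\leq\sqrt{\Gamma/L}\}\subseteq\Omega\subseteq\R^n_+$.
\\
\textbf{A2.} $f$ is a polynomial of degree at most two, $\|\nabla^2f\|\leq L$, and $f(0)-\inf_\Omega f\leq\Gamma$.
\end{mdframed}
For $x\in\Omega$, let $\mathcal N_\Omega(x)$ be the normal cone and let $x^+$ be the projection of $x-\nabla f(x)/L$ onto $\Omega$. Three usual stationarity measures are
\[
\res(x)=\operatorname{dist}(-\nabla f(x),\mathcal N_\Omega(x)),\qquad
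\psi_r(x)=\max_{\substack{x+v\in\Omega\\ \|v\|\leq r}}\frac{-\langle\nabla f(x),v\rangle}{r},\qquad
\chi(x)=L\|x-x^+\|.
\]

\begin{definition}
A point $x\in\Omega$ is $\epsilon$-stationary when $\chi(x)\leq\epsilon$.
\end{definition}

By the following standard lemma, this condition is implied both by $\res(x)\leq\epsilon$ and by $\psi_{\epsilon/L}(x)\leq\epsilon$.

\begin{lemma}\label{lem:measures}
Suppose that A1 and A2 hold, and let $x\in\Omega$. Then:
\\
(a) $\psi_r(x)\leq\res(x)$ for all $r>0$;
\\
(b) if $r\geq\epsilon/L$ and $\psi_r(x)\leq\epsilon$, then $\chi(x)\leq\sqrt{rL\epsilon}$;
\\
(c) $\res(x^+)\leq2\chi(x)$ and $f(x)-f(x^+)\geq\chi(x)^2/(2L)$.
\end{lemma}
\begin{proof}
Part (a) holds because normal vectors have nonpositive inner product with feasible steps. Let $v=x^+-x$. The projection satisfies $-Lv-\nabla f(x)\in\mathcal N_\Omega(x^+)$, so $-\langle\nabla f(x),v\rangle\geq L\|v\|^2$. These two facts and A2 give (c). In (b), if $\|v\|>r$, the step $rv/\|v\|$ would give $\psi_r(x)\geq L\|v\|>\epsilon$. Hence $\|v\|\leq r$, and so $L\|v\|^2\leq r\epsilon$.
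\end{proof}

\begin{definition}
A linear measurement of $f$ is the exact value of a linear functional of its coefficients. A method with budget $Q$ knows $n,\Omega,L,\Gamma,\epsilon$, makes $Q$ linear measurements, and returns a list of at most $n^2$ points of $\Omega$. Each choice is a Borel function of a random seed and of the previous answers. The method succeeds if its list contains an $\epsilon$-stationary point.
\end{definition}

A function value at any point of $\R^n$ is a linear measurement, and so is a directional derivative or an entry of the Hessian. We allow a list in order to cover methods that generate a stationary iterate without recognizing it. The upper bound is elementary.

\begin{lemma}\label{lem:upper}
Suppose that A1 and A2 hold. A deterministic method finds a point with $\res(x)\leq\epsilon$ using at most
$\min\{(n+1)(n+2)/2,\ (2n+3)(8L\Gamma\epsilon^{-2}+1)\}$
values of $f$, all at feasible points.
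\end{lemma}
\begin{proof}
For a quadratic, $\langle\nabla f(x),v-x\rangle=4f((x+v)/2)-3f(x)-f(v)$. Taking $v=0$ and $v=\sqrt{\Gamma/L}\,e_i$, $i=1,\dots,n$, we obtain $\nabla f(x)$ from $2n+3$ feasible values. Iterate $x\mapsto x^+$ from the origin until $\chi(x)\leq\epsilon/2$, and return $x^+$. By Lemma \ref{lem:measures}(c), this takes at most $8L\Gamma\epsilon^{-2}+1$ gradients. Alternatively, since $\Omega$ has interior points, we can identify $f$ by interpolation at feasible points and run the same iteration at no further cost.
\end{proof}

Let $\mathcal D_c$ be the distribution on $\mathbb Z+c$ with weights proportional to $e^{-t^2/(2s^2)}$, and let $\varepsilon_n=e^{-s^2}$. Notice that $\varepsilon_n$ decays faster than every power of $n$. The next lemma is the one-dimensional smoothing property of \cite{MR}.

\begin{lemma}\label{lem:poisson}
For all $c,\theta\in\R$ and $0\leq\alpha\leq s^{-2}$,
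\[
\E_{t\sim\mathcal D_c}\,e^{\theta t-\alpha t^2/2}=e^{\pm\varepsilon_n}\,\E_{t\sim N(0,s^2)}\,e^{\theta t-\alpha t^2/2}.
\]
\end{lemma}
\begin{proof}
Let $\gamma$ be a positive multiple of a Gaussian density with any mean and with variance at least $s^2/2$. By Poisson summation, $\sum_{t\in\mathbb Z+c}\gamma(t)$ differs from $\int\gamma$ by a relative error of at most $2\sum_{i\geq1}e^{-\pi^2s^2i^2}\leq3e^{-\pi^2s^2}$. Apply this to the numerator and to the normalizing constant of the left-hand side.
\end{proof}

\section{Construction of Hard Quadratic Problems}\label{sec:3}

Fix two powers of two, $T=2^J\geq4$ and $d$, with $\max\{4T,\sqrt n\}\leq d\leq n$. They will be chosen in Section \ref{sec:4}. All moderate bounds below are uniform in $T$, $d$ and the random data. Let
\[
N=4T,\qquad k=\lceil\log_2n\rceil+5,\qquad \ell=k(J+2),\qquad m=J+\ell,\qquad m'=2\ell+m.
\]
The numbers $J,k,\ell,m,m'$ are moderate.

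\subsection{A Hidden Sequence of Labels}

The \emph{table} $\rho$ has $k$ rows, each with $N$ cells indexed by $\{0,1\}^{J+2}$. Every cell holds $m'$ independent uniform bits. A \emph{key} $\kappa=(\kappa^1,\dots,\kappa^k)\in\{0,1\}^\ell$ selects one cell in each row, and we set $h(\kappa)=\bigoplus_{i=1}^k\rho(i,\kappa^i)$.

Draw independent uniform keys $\kappa_1,\dots,\kappa_T$. Let the \emph{stamp} $\st(t)\in\{0,1\}^J$ be the binary expansion of $t\bmod T$. Define \emph{labels} and \emph{tags} by
\begin{equation}\label{eq:tags}
P_t=(\st(t),\kappa_t)\in\{0,1\}^m,\qquad \tau_t=h(\kappa_t)\oplus(0^{2\ell},P_{t+1}),\qquad t=1,\dots,T,
\end{equation}
with $P_{T+1}=0$. The \emph{public data} are $P_1$ and all the tags. Our first lemma shows that the last label is hard to find.

\begin{lemma}\label{lem:pointer}
Suppose that an algorithm receives the public data, reads at most $T-2$ cells, and lists at most $n^2$ strings. Then the list contains $P_T$ with probability at most $1/16$.
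\end{lemma}
\begin{proof}
We may assume that the algorithm is deterministic and makes exactly $T-2$ reads. Consider a second experiment, in which the keys and tags are independent and uniform and the table starts empty. Round $t=1,\dots,T$ has two parts.
\begin{itemize}
\item[(i)] If all $k$ cells selected by $\kappa_t$ are filled, abort. Otherwise fill the empty ones uniformly, subject to the equation for $\tau_t$ in \eqref{eq:tags}.
\item[(ii)] If $t\leq T-2$, answer the $t$-th read, filling its cell uniformly if it is empty.
\end{itemize}
At the end, fill the remaining cells uniformly.

Rounds $1,\dots,t-2$ use only the tags, $\kappa_1,\dots,\kappa_{t-1}$ and fresh randomness. These data also determine the \emph{positions} filled in round $t-1$. Hence the set of cells filled before round $t$ is independent of $\kappa_t$. It has at most $2T=N/2$ cells in each row, so the total probability of aborting is at most $T2^{-k}\leq1/32$. Likewise, the list is determined after round $T-2$, independently of $\kappa_T$. It therefore contains $P_T$ with probability at most $n^22^{-\ell}\leq1/32$.

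An outcome $(\kappa_1,\dots,\kappa_T,\rho)$ of a run that does not abort determines the tags and the whole run. Its probability is $2^{-\ell T}2^{-m'T}2^{-m'(kN-T)}$. This equals its probability in the original experiment, where the algorithm behaves in the same way. The claim follows by adding the two bounds.
\end{proof}

On the other hand, a label can be verified with $k$ reads. For $z=(\st(t),\kappa)$, split $h(\kappa)\oplus\tau_t$ into its first $2\ell$ bits and its last $m$ bits, and call the latter $\nxt(z)$. For $\alpha\in\{0,1\}^J$, let $\ok(\alpha,z)=1$ if $\alpha=\st(t)$ and the first $2\ell$ bits vanish, and let $\ok(\alpha,z)=0$ otherwise. Then $\nxt(P_t)=P_{t+1}$. Since $h(\kappa)\oplus h(\kappa_t)$ is uniform for $\kappa\neq\kappa_t$, the event
\[
\mathcal U=\{\text{for all $t$ and $z$: }\ \ok(\st(t),z)=1\iff z=P_t\}
\]
has probability at least $1-T2^{\ell}2^{-2\ell}\geq31/32$.

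\subsection{From Table Reads to Linear Measurements}

Let $H$ be the Walsh--Hadamard matrix of order $d$, normalized so that $H=H^\top=H^{-1}$. Its entries are $\pm d^{-1/2}$. A bit $b$ is encoded as a random \emph{codeword} $a\in\R^d$ by
\begin{equation}\label{eq:code}
v_i\sim\mathcal D_{b/8},\qquad c=s^{-3}(Hv+s^{-2}g),\qquad z_i\sim\mathcal D_{c_i},\qquad a=z+s^{-5}g'.
\end{equation}
Here $g$ and $g'$ are standard Gaussian vectors, and every draw uses fresh randomness. We encode all the bits of the table independently. For each row and each bit position, the $N$ codewords are the columns of a matrix $A\in\R^{d\times N}$. With $\bar s=(s^2+s^{-10})^{1/2}$, we call $B=A/(\bar s\sqrt d)$ a \emph{memory matrix}. There are $km'$ of them.

Let $\saw$ be the continuous function with $\saw(i+t)=t$ for integers $|i|\leq2s^2$ and $|t|\leq1/4$, which is affine between these intervals and constant beyond them. The next lemma shows that two applications of $\saw$ decode a codeword.

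\begin{lemma}\label{lem:decode}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $\zeta$ be a tolerance and suppose that $N\leq c_0\zeta^2d$. Then, for every table, the following event $\mathcal E$ has probability $1-o(1)$:
\\
(a) every codeword $a$, with bit $b$, satisfies $\big|d^{-1}\langle\mathbf 1,\saw(s^3H\saw(a))\rangle-b/8\big|\leq1/32$;
\\
(b) every memory matrix satisfies $\|B^\top B-I\|\leq\zeta$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:poisson} with $\alpha=0$, each entry of $v$, $Hv$ and $z$ has moment generating function at most $2e^{s^2\theta^2/2}$. The codewords have at most $n^3$ entries in total. Thus, except with probability $\mathcal O(n^3e^{-s^2/2})$, all entries of $v,Hv,z$ are at most $s^2$ in absolute value, and all entries of $g,Hg,g',Hg'$ are at most $s$. Since $z-c$ is an integer vector, we then have
\[
\saw(a)=c+s^{-5}g',\qquad s^3H\saw(a)=v+s^{-2}(Hg+Hg').
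\]
Applying $\saw$ to the last vector gives entries within $2/s$ of $b/8$. This proves (a).

For (b), condition on all the vectors $c$ and fix a unit vector $w\in\R^N$. The variables $X_i=\sqrt d\,(Bw)_i$ are independent, and Lemma \ref{lem:poisson} gives $\E e^{\theta X_i}=e^{\pm N\varepsilon_n}e^{\theta^2/2}$. Hence they are subgaussian with an absolute constant. Taking $\theta=1/n$ in
\[
0\leq\cosh(\theta X)-1-\theta^2X^2/2\leq\theta^4\cosh X
\]
gives $\E X_i^2=1+\mathcal O(n^{-2})$. By Bernstein's inequality, $|\|Bw\|^2-1|\leq\zeta/2$ except with probability $2e^{-c_1\zeta^2d}$, for an absolute $c_1>0$. The unit sphere has a $1/4$-net of size at most $9^N$, and $\|B^\top B-I\|$ is at most twice the maximum of $|\|Bw\|^2-1|$ over it \cite[Sections 2.8, 4.2 and 4.4]{Ver}. A union bound proves (b) if $c_0$ is small enough.
\end{proof}

In contrast, linear measurements learn nothing about a bit until almost $d$ of them have been spent on it. This remains true when each measurement mixes many codewords.

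\begin{lemma}\label{lem:simulation}
Consider an algorithm that makes $Q\leq n^2$ adaptive linear measurements of the concatenation of all codewords. There is a randomized algorithm that reads at most $s^{18}Q/d$ bits of the table and whose output distribution is, for every table, within $o(1)$ of the original one in total variation.
\end{lemma}
\begin{proof}
Fix the seed. Let $\mathbf b$ denote the bits of the table, and let $\mathbf c,\mathbf z,\mathbf g',\mathbf a$ be the concatenations of the vectors in \eqref{eq:code}. If $Q$ exceeds the dimension of $\mathbf a$, we can read every bit. Otherwise, by Gram--Schmidt, we may assume that the answers are $y_i=\langle M_i,\mathbf a\rangle$, where the vectors $M_i=M_i(y_1,\dots,y_{i-1})$ are orthonormal. Given $\mathbf z$, the variables $\langle M_i,\mathbf g'\rangle$ are independent standard Gaussians, by rotational invariance. Therefore the density of the first $i$ answers is
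\[
p_{\mathbf b}(y_1,\dots,y_i)=\Big(\frac{s^5}{\sqrt{2\pi}}\Big)^{i}\,\E\,\mathcal L(\mathbf z),\qquad
\mathcal L(\mathbf z)=\exp\Big(-\frac{s^{10}}2\sum_{j\leq i}(y_j-\langle M_j,\mathbf z\rangle)^2\Big).
\]

Fix $y_1,\dots,y_i$. Call a coordinate $e$ \emph{heavy} if $\sum_{j\leq i}M_{j,e}^2>s^{-12}$. Call a codeword \emph{open} if it has more than $ds^{-6}$ heavy coordinates. There are at most $s^{12}Q$ heavy coordinates, and so at most $s^{18}Q/d$ open codewords. We claim that
\begin{equation}\label{eq:junta}
p_{\mathbf b}(y_1,\dots,y_i)=e^{\pm4n^3\varepsilon_n}\,p_{\mathbf b'}(y_1,\dots,y_i)
\end{equation}
whenever $\mathbf b$ and $\mathbf b'$ agree on the open codewords.

Let $\Psi(\mathbf c)=\E[\mathcal L(\mathbf z)\mid\mathbf c]$. If $e$ is not heavy, then $\mathcal L$, as a function of $z_e$ alone, is a multiple of $e^{\theta z_e-\alpha z_e^2/2}$ with $0\leq\alpha\leq s^{-2}$. By Lemma \ref{lem:poisson}, replacing $c_e$ by $0$ changes $\Psi$ by a factor $e^{\pm2\varepsilon_n}$. More precisely, replacing the law of $z_e$ by $N(0,s^2)$ changes it by a factor $e^{\pm\varepsilon_n}$. Making the latter replacement for every such $e$, we get $\Psi=e^{\pm n^3\varepsilon_n}\bar\Psi$, where $\bar\Psi$ depends only on the heavy coordinates of $\mathbf c$.

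Now take a codeword that is not open, and let $S$ be its set of heavy coordinates. Given $v$, the density of $(c_e)_{e\in S}$ is a constant multiple of
\[
\exp\Big(-\frac{s^4}2\sum_{e\in S}\big(s^3c_e-(Hv)_e\big)^2\Big).
\]
As a function of a single entry of $v$, this has the form required by Lemma \ref{lem:poisson}, with $\alpha=s^4|S|/d\leq s^{-2}$. Changing the laws of the entries of $v$ one at a time, we see that flipping the bit changes the density of $(c_e)_{e\in S}$ by a factor $e^{\pm2d\varepsilon_n}$. The codewords are independent, so passing from $\mathbf b$ to $\mathbf b'$ changes $\E\bar\Psi$ by a factor $e^{\pm2n^3\varepsilon_n}$. This proves \eqref{eq:junta}.

The set of codewords open at time $i$ grows with $i$ and is determined by $y_1,\dots,y_{i-1}$. At step $i$, the new algorithm reads their bits and completes them with zeros to a vector $\mathbf b'$. It then draws $y_i$ from the density $p_{\mathbf b'}(y_1,\dots,y_i)/p_{\mathbf b'}(y_1,\dots,y_{i-1})$. By \eqref{eq:junta}, this is the true conditional density up to a factor $e^{\pm8n^3\varepsilon_n}$. Hence the two densities of the whole transcript agree up to a factor $e^{\pm8n^5\varepsilon_n}=1+o(1)$.
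\end{proof}

\subsection{A Multiscale Potential}

Let $\phi$ equal $1$ on $(-\infty,1/8]$, $\cos^2(4\pi(t-1/8))$ for $t\in[1/8,1/4]$, and $0$ on $[1/4,\infty)$. Then $\phi'=-8\pi\sqrt{\phi(1-\phi)}$ and $|\phi'|\leq13$. For $z,y\in[0,1]^m$, define
\[
D(z,y)=\sum_{i=1}^m\big(z_i(1-y_i)+(1-z_i)y_i\big),\qquad D_t(z)=D(z,P_t)=\|z-P_t\|_1,
\]
and let $\lambda_t=\phi\circ D_t$ and $p_t=1-D_t/m$. Both take values in $[0,1]$. Since $D_t$ is affine and vanishes at $P_t$,
\begin{equation}\label{eq:toward}
\langle\nabla\lambda_t(z),P_t-z\rangle\geq2\sqrt{\min\{\lambda_t(z),1-\lambda_t(z)\}},\qquad
\langle\nabla p_t(z),P_t-z\rangle=\frac{D_t(z)}m.
\end{equation}

The variables of the potential are \emph{registers} $x_1,\dots,x_J$ and $w_0,\dots,w_J$ in $[0,1]^m$. The subscript of a register is its \emph{level}. For $0\leq a<T$, let $V_{0,a}=p_{a+1}(w_0)$. For $j\geq1$ and a multiple $a\in[0,T)$ of $2^j$, put $c=a+2^{j-1}$ and $b=a+2^j$, and define
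\begin{align}
U^-_{j,a}&=V_{j-1,a}+2^j\lambda_c(w_{j-1})\,p_c(x_j),\nonumber\\
U^+_{j,a}&=V_{j-1,c}+2^j\lambda_b(w_{j-1})\,p_b(w_j)+(3j+2)2^{j-1},\label{eq:V}\\
V_{j,a}&=(1-\lambda_c(x_j))\,U^-_{j,a}+\lambda_c(x_j)\,U^+_{j,a}.\nonumber
\end{align}
The potential, which is to be maximized, is $V=V_{J,0}$. Informally, $V_{j,a}$ rewards advancing from index $a$ to index $b$. The lower levels first produce $P_c$, which is copied into $x_j$. They are then reused to produce $P_b$, which is copied into $w_j$. By induction on $j$,
\begin{equation}\label{eq:range}
0\leq V_{j,a},\,U^\pm_{j,a}\leq(3j+1)2^j,\qquad U^+_{j,a}-U^-_{j,a}\geq2^j.
\end{equation}
The next lemma shows that this process cannot stall before the end, not even at a saddle point.

\begin{lemma}\label{lem:landscape}
Let $\delta_0=1/(280mJ^2)$. Suppose that $\langle\nabla_zV,y-z\rangle\leq\delta_02^j$ for every $j$, every register $z$ of level $j$, and every $y\in[0,1]^m$. Then $D_T(w_J)\leq1/8$.
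\end{lemma}
\begin{proof}
For a register $z$ of level $j$ and $y\in[0,1]^m$, write $\partial=\langle\nabla_z\,\cdot\,,y-z\rangle$. We have $|\partial\lambda_t(z)|\leq13m$ and $|\partial p_t(z)|\leq1$. The register $x_j$ enters \eqref{eq:V} only at level $j$, and $w_j$ only at levels $j$ and $j+1$. Higher levels take convex combinations with weights independent of $z$. Hence, by \eqref{eq:range},
\begin{equation}\label{eq:offpath}
|\partial U^\pm_{i,a}|\leq70mJ\,2^j\qquad\text{for all } i>j \text{ and all } a.
\end{equation}

We now follow the dominant branch of the recursion. Set $a_J=0$. Given $a_j$, let $b_j=a_j+2^j$ and, if $j\geq1$,
\[
c_j=a_j+2^{j-1},\qquad\theta_j=\lambda_{c_j}(x_j),\qquad\nu_j=\min\{\theta_j,1-\theta_j\}.
\]
If $\theta_j\geq1/2$, set $a_{j-1}=c_j$ and $z_j=w_j$. Otherwise, set $a_{j-1}=a_j$ and $z_j=x_j$. In both cases, the branch of $V_{j,a_j}$ with weight $1-\nu_j$ equals $V_{j-1,a_{j-1}}+R_j$ plus a constant, where
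\[
R_j=2^j\lambda_{b_{j-1}}(w_{j-1})\,p_{b_{j-1}}(z_j).
\]
Put $R_{J+1}=0$. Expanding $V$ down to level $j$, and using \eqref{eq:offpath} on the other branches, we obtain from the hypothesis that
\[
\Big(\prod_{i>j}(1-\nu_i)\Big)\big(\partial V_{j,a_j}+\partial R_{j+1}\big)\leq\Big(\delta_0+70mJ\sum_{i>j}\nu_i\Big)2^j.
\]
Suppose that $\nu_i\leq4\delta_0^2$ for all $i>j$. Then the product is at least $1/2$ and the right-hand side is at most $2\delta_02^j$, so
\begin{equation}\label{eq:onpath}
\partial V_{j,a_j}+\partial R_{j+1}\leq4\delta_02^j.
\end{equation}
For $j\geq1$, take $z=x_j$ and $y=P_{c_j}$. Then $\partial R_{j+1}=0$, and \eqref{eq:toward}--\eqref{eq:range} give
\begin{equation}\label{eq:xj}
2\sqrt{\nu_j}+(1-\theta_j)\,\lambda_{c_j}(w_{j-1})\,\frac{D_{c_j}(x_j)}m\leq4\delta_0.
\end{equation}
In particular $\nu_j\leq4\delta_0^2$. By downward induction, \eqref{eq:onpath} holds for all $j\geq0$ and \eqref{eq:xj} for all $j\geq1$.

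Next we prove $D_{b_j}(w_j)\leq1/8$ by upward induction. Take $z=w_j$ and $y=P_{b_j}$, so that $\partial R_{j+1}\geq0$ by \eqref{eq:toward}. For $j=0$, \eqref{eq:onpath} gives $D_{b_0}(w_0)\leq4m\delta_0\leq1/8$. For $j\geq1$, the induction hypothesis gives $\lambda_{b_{j-1}}(w_{j-1})=1$, and there are two cases.

\smallskip
\noindent\textbf{Case I}: $\theta_j<1/2$. Then $b_{j-1}=c_j$ and $D_{c_j}(x_j)>1/8$. So \eqref{eq:xj} gives $1/(16m)\leq4\delta_0$, which is false.

\smallskip
\noindent\textbf{Case II}: $\theta_j\geq1/2$. Then $b_{j-1}=b_j$ and $\partial V_{j,a_j}=\theta_j2^jD_{b_j}(w_j)/m$. So \eqref{eq:onpath} gives $D_{b_j}(w_j)\leq8m\delta_0\leq1/8$.

\smallskip
\noindent Since $b_J=T$, the proof is complete.
\end{proof}

We shall also need $V$ split by scale. Let $c_i(a)=2^i\lfloor a/2^i\rfloor+2^{i-1}$. Let $\omega_{j,a}$ be the product over $i=j+1,\dots,J$ of the factors $\lambda_{c_i(a)}(x_i)$ if $a\geq c_i(a)$, and $1-\lambda_{c_i(a)}(x_i)$ otherwise. Unrolling \eqref{eq:V} gives
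\begin{equation}\label{eq:G}
V=\sum_{j=0}^J2^jG_j,\qquad G_j=\sum_{a\in2^j\mathbb Z\cap[0,T)}\omega_{j,a}\,g_{j,a},
\end{equation}
where $g_{0,a}=p_{a+1}(w_0)$ and, for $j\geq1$ and $b,c$ as in \eqref{eq:V},
\[
g_{j,a}=(1-\lambda_c(x_j))\,\lambda_c(w_{j-1})\,p_c(x_j)+\lambda_c(x_j)\Big(\lambda_b(w_{j-1})\,p_b(w_j)+\frac{3j+2}2\Big).
\]
The weights $\omega_{j,a}$ sum to one, so $0\leq G_j\leq2J+2$. Moreover, $G_j$ involves only registers of level at least $j-1$.

\subsection{Networks that Reproduce Values and Gradients}

In this subsection the events $\mathcal U$ and $\mathcal E$ are assumed to hold. From Lemma \ref{lem:decode}(b) we use only $\|B\|\leq2$, so no constant depends on $\zeta$.

\begin{definition}
A network with input $x$, units $y$ and output $o$ consists of affine maps
\[
u=Wy+W'x+b,\qquad o=Oy+O'x+b',
\]
where $W$ is strictly block lower triangular with a bounded number of blocks (layers). We denote by $y^*(x)$ the unique solution of $y=u_+$. We require the following.
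\\
(N1) The dimensions of $x$ and $o$ and the norms of $W,W',O,O',b,b'$ are moderate. There are at most $\Lambda d$ units.
\\
(N2) There are moderately many disjoint reading groups $g$ of $d$ units. For each of them, $u_g=By_{g'}+b_g$, where $B$ is a memory matrix and $g'$ is a group of $N$ units with $\sup_x\|y^*_{g'}(x)\|$ moderate. Apart from the entries of these blocks $B$, the network is determined by the public data.
\end{definition}

If $\Theta$ is diagonal with entries in $[0,1]$, then $\Theta W$ and $\Theta W^\top$ are nilpotent of bounded index. Hence $(I-\Theta W)^{-1}$ and $(I-\Theta W^\top)^{-1}$ have moderate norm. For any $y$, we can write $y-y^*=(y-u_+)+\Theta W(y-y^*)$, where $\Theta$ holds secant slopes of $t\mapsto t_+$. Similarly, $y^*=\Theta(Wy^*+W'x+b)$ for a suitable $\Theta$. Therefore
\begin{equation}\label{eq:stable}
\|y-y^*(x)\|\leq\Lambda\|y-u_+\|,\qquad\|y^*(x)\|\leq\Lambda(1+\|x\|).
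\end{equation}

\begin{definition}
A $\xi$-run at $x$ is a pair $(y,\Theta)$ such that $\|y-u_+\|\leq\xi$ and $\Theta$ is diagonal with entries in $[0,1]$, equal to $1$ where $u_i>\xi$ and to $0$ where $u_i<-\xi$. Its output is $o$ and its Jacobian is $\mathcal J=O(I-\Theta W)^{-1}\Theta W'+O'$.

A map $\Phi$ between spaces of moderate dimension is tame if $\|\Phi(0)\|$, $\sup\|\Phi'\|$ and the Lipschitz constant of $\Phi'$ are moderate. A tame map is realizable if, for every tolerance $\delta$, there are a network and a tolerance $\xi$ such that every $\xi$-run at every $x$ satisfies $\|o-\Phi(x)\|\leq\delta$ and $\|\mathcal J-\Phi'(x)\|\leq\delta$.
\end{definition}

The following lemma gives the basic rules for building realizable maps.

\begin{lemma}\label{lem:closure}
The following maps are realizable:
\\
(a) tame affine maps determined by the public data;
\\
(b) tame functions $\varphi:\R\to\R$, determined by the public data, that are affine on each side of an interval with moderate endpoints;
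\\
(c) compositions of two realizable maps, and concatenations of moderately many maps that are realizable with common bounds.
\\
Moreover, the product of two variables on $[-\Lambda,\Lambda]^2$ extends to a realizable function.
\end{lemma}
\begin{proof}
Part (a) needs no units. For (b), interpolate $\varphi$ linearly on the grid $\eta\mathbb Z$, where $\eta$ is a tolerance. The interpolant is an affine function plus moderately many terms $\gamma_i(t-i\eta)_+$, with $|\gamma_i|\leq\Lambda\eta$ and $\Lambda$ independent of $\eta$. In a $\xi$-run with $\xi<\eta/2$, at most one unit has an undetermined slope. So the Jacobian is within $2\Lambda\eta$ of $\varphi'(t)$, and the output is within $\Lambda\eta^2+\|\gamma\|\xi$ of $\varphi(t)$. Choose $\eta$, and then $\xi$.

For a composition $\Psi\circ\Phi$, feed the output of one network into the other. A $\xi$-run of the result consists of a $\xi$-run of the first network at $x$, with some output $\tilde x$, and a $\xi$-run of the second at $\tilde x$. Its Jacobian is the product of their Jacobians. If both networks have accuracy $\delta$, the errors are at most $\Lambda\delta$, where $\Lambda$ depends only on the tameness bounds. For a concatenation, place the networks side by side. Finally, $4tt'=(t+t')^2-(t-t')^2$, and the square can be extended affinely outside a moderate interval.
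\end{proof}

Call a vector \emph{clear} if none of its entries lies in $(1/4,3/4)$. The next lemma gives smooth access to the table.

\begin{lemma}\label{lem:lookup}
Let $\beta$ be $\ok$, $\nxt$, the identity on $\{0,1\}^m$, or a map from $\{0,1\}^J$ to moderately many bits that is determined by the public data. Then there is a realizable map $\widehat\beta$, with entries in $[0,1]$, such that $\widehat\beta(z)=\beta(\rnd z)$ for all clear $z$.
\end{lemma}
\begin{proof}
We first build a network $\mathcal B$ whose exact output is $\beta(\rnd z)$ whenever no entry of $z$ lies in $[0.3,0.7]$. Its first layer applies $t\mapsto(10t-4.5)_+-(10t-5.5)_+$ to each entry. This maps every input into the unit cube, and it maps the inputs just described to $\rnd z$. The remaining layers use only the result of this map, so they need to be correct only on Boolean vectors.

We use the following rule. Let $\varphi$ be continuous, piecewise affine and constant near $-\infty$, with moderately many pieces and moderate coefficients and breakpoints $t_i$. For $M\leq d$, the map $w\mapsto M^{-1/2}\varphi(M^{1/2}w)$ on $\R^M$ is a linear combination of $M^{-1/2}\mathbf 1$ and of the vectors $(w-t_iM^{-1/2}\mathbf 1)_+$. So one layer with moderate norms computes it. With $M=1$, this gives parities and conjunctions of moderately many bits, as functions of their sum. Three more operations are needed.

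\emph{Addressing.} Let $\alpha\in\{0,1\}^p$, where $p\in\{J,J+2\}$, and let $M=2^p$. The linear map $\alpha\mapsto M^{-1/2}(\langle S,\alpha\rangle)_{S\in\{0,1\}^p}$ has norm at most $\sqrt p$. By the rule, we obtain $M^{-1/2}((-1)^{\langle S,\alpha\rangle})_S=H_Me_\alpha$, where $H_M$ is the normalized Walsh--Hadamard matrix of order $M$. Multiplying by $H_M$ gives a group of units with value $e_\alpha$. Because of the first layer, this group has moderate norm for every input of $\mathcal B$.

\emph{Reading public data.} For $\gamma\in\{0,1\}^M$, we have $\gamma_\alpha=M^{-1/2}\|H_M\operatorname{diag}(\gamma)e_\alpha\|_1$. Since $|t|=t_++t_-$, this takes one layer with bounded norms.

\emph{Reading the table.} If $a$ is the codeword in column $\alpha$, then $\bar sBe_\alpha=d^{-1/2}a$. The rule gives $d^{-1/2}\saw(a)$, using reading groups as in (N2). Multiply by $s^3H$, apply the rule again, and take the inner product with $d^{-1/2}\mathbf 1$. By Lemma \ref{lem:decode}(a), a piecewise affine threshold then gives the bit exactly.

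Each $\beta$ in the statement is obtained from a bounded number of stages, each consisting of moderately many such operations. This defines $\mathcal B$. Consider a $\xi$-run of it with $\xi\leq1$. Its output and Jacobian are moderate, by \eqref{eq:stable} and the first layer. If no entry of $z$ lies in $[0.3,0.7]$, then the two first-layer units of each entry have the same slope. In that case the Jacobian is zero, and the output is within $\Lambda\xi$ of $\beta(\rnd z)$.

Let $\vartheta_0:\R\to[0,1]$ be a fixed smooth function equal to $1$ on $[0.3,0.7]$ and to $0$ outside $(1/4,3/4)$. Define
\[
\vartheta(z)=\phi\Big(\sum_i\vartheta_0(z_i)\Big),\qquad\widehat\beta(z)=\vartheta(z)\,\beta(\rnd z).
\]
The function $\vartheta$ is realizable and equals $1$ at clear vectors. Both $\vartheta$ and $\nabla\vartheta$ vanish when some entry lies in $[0.3,0.7]$. In particular, $\widehat\beta$ is tame. To realize it, multiply the outputs of $\mathcal B$ by the output of a network for $\vartheta$, using Lemma \ref{lem:closure} with accuracy $\delta$. By the product rule and the two cases of the previous paragraph, the errors in the output and in the Jacobian are at most $\Lambda(\delta+\xi)$, with $\Lambda$ independent of $\delta$ and $\xi$.
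\end{proof}

To pass from the cube to the orthant, let $\varsigma(t)=1-(1-t)_+^2$ for $t\geq0$ and $\varsigma(t)=2t$ for $t<0$. We parametrize the registers as $\varsigma(X)$ with $X\geq0$. Let $X_j$ be the part of $X$ of level $j$, and $X_{\geq j}$ the part of level at least $j$. We can now compute each term of \eqref{eq:G}.

\begin{lemma}\label{lem:Gnet}
For every tolerance $\delta$, there are a tolerance $\xi$ and, for each $j$, a network with input $X_{\geq j-1}$ with the following property. Every $\xi$-run at a nonnegative input has output and Jacobian within $\delta$ of the value and the derivative of $-G_j\circ\varsigma$.
\end{lemma}
\begin{proof}
Write $\widehat z$ for the map of Lemma \ref{lem:lookup} associated with the identity. For $z,w\in[0,1]^m$, we have
\begin{equation}\label{eq:identities}
\lambda_t(z)=\phi(D(z,\widehat z))\,\widehat{\ok}(\st(t),z),\qquad
\lambda_t(w)\,p_t(z)=\lambda_t(w)\Big(1-\frac{D(z,\widehat w)}m\Big).
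\end{equation}
For clear $z$, the first identity follows from $\mathcal U$. If $z$ is not clear, then $D(z,y)>1/4$ for all $y\in[0,1]^m$, and both sides vanish whatever the first argument of $\widehat{\ok}$ is. The second identity holds because $\lambda_t(w)\neq0$ implies $\widehat w=P_t$. For the same reason,
\begin{equation}\label{eq:next}
p_{a+1}(w_0)=1-D(w_0,\widehat{\nxt}(x_i))/m\qquad\text{whenever }\lambda_a(x_i)\neq0.
\end{equation}

The term $a=0$ of $G_j$ is expressed by \eqref{eq:identities} with constant stamps, and by the public label $P_1$ when $j=0$. Group the other terms according to the index $i>j$ for which $a$ is an odd multiple of $2^{i-1}$. In group $i$ we have $c_i(a)=a$, so $\omega_{j,a}$ contains the factor $\lambda_a(x_i)$. Hence the group vanishes if $x_i$ is not clear. If $x_i$ is clear, its only possibly nonzero term is the one whose index $a$ is the stamp of $\rnd{x_i}$.

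Apply Lemma \ref{lem:lookup} to the stamp part of $x_i$ to obtain the following functions of $a$: the indicator that $a$ belongs to group $i$, the stamps of $a+2^{j-1}$ and $a+2^j$ (if $j\geq1$), the stamps of all $c_{i'}(a)$, and the bits $\gamma_{i'}$ indicating $a\geq c_{i'}(a)$. Substitute them in $\omega_{j,a}g_{j,a}$, using \eqref{eq:identities} and \eqref{eq:next}, and multiply by the indicator. Here the $i$-th factor of $\omega_{j,a}$ is written as $\lambda_a(x_i)$, and the others as $\gamma_{i'}\lambda+(1-\gamma_{i'})(1-\lambda)$ with $\lambda=\lambda_{c_{i'}(a)}(x_{i'})$. The resulting expression equals the sum of group $i$ on the whole cube.

Thus, on the cube, $G_j$ is a sum of at most $J+1$ expressions. By Lemmas \ref{lem:closure} and \ref{lem:lookup}, each is a realizable function times a product of at most $J$ realizable factors $t_{i'}$ with values in $[0,1]$. For a tolerance $\eta$, replace this product by
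\[
\exp\sum_{i'}\log\big(\eta+(1-\eta)t_{i'}\big).
\]
This changes the value and the gradient on the cube by at most $\Lambda\eta$, with $\Lambda$ independent of $\eta$. The logarithm is used only on $[\eta,1]$ and the exponential only on $[J\log\eta,0]$, so both can be extended as in Lemma \ref{lem:closure}(b). Composing with $\varsigma$ and choosing $\eta$ small, we obtain a realizable function whose value and derivative are within $\delta/2$ of those of $-G_j\circ\varsigma$ on the orthant. Realize it with accuracy $\delta/2$.
\end{proof}

\subsection{From Networks to Quadratics}

Given a network with scalar output and $K\geq1$, consider the quadratic
\begin{equation}\label{eq:q}
q(x,y,\bar y)=o+K\Big(\tfrac12\|y-\bar y-u\|^2+\langle y,\bar y\rangle\Big),\qquad y,\bar y\geq0.
\end{equation}
The penalty is a one-sided form of the one in \cite{FGHS}. The next lemma is a version of their backpropagation lemma with Euclidean error bounds.

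\begin{lemma}\label{lem:backprop}
There is a moderate $\Lambda_1\geq1$, independent of $K$, such that the following holds for all $x$ and all $y,\bar y\geq0$.
\\
(a) Let $\varepsilon$ be the residual $\res$ of $q(x,\cdot,\cdot)$ on the orthant at $(y,\bar y)$. Then there is $\Theta$ such that $(y,\Theta)$ is a $\xi$-run at $x$ with $\xi=\Lambda_1(1+\varepsilon)/K$, and $\|\nabla_xq-\mathcal J^\top\|\leq\Lambda_1\varepsilon$.
\\
(b) Let $\varrho^2=\|y-u_+\|^2+\|\bar y-u_-\|^2$, and let $o^*(x)$ be the output for $y^*(x)$. Then
\[
q\geq o^*(x)-\Lambda_1+\varrho^2/4,\qquad\|(y,\bar y)\|\leq\Lambda_1(1+\|x\|+\varrho).
\]
\end{lemma}
\begin{proof}
Let $\mu=K(u-y+\bar y)$ and $\varphi=O^\top+W^\top\mu$. Then
\[
\nabla_xq=O'^\top+W'^\top\mu,\qquad\nabla_yq=\varphi+K(y-u),\qquad\nabla_{\bar y}q=K(\bar y+u).
\]
There is a vector $(e,\bar e)$ of norm $\varepsilon$ such that $\nabla_yq-e$ and $\nabla_{\bar y}q-\bar e$ are nonnegative and complementary to $y$ and $\bar y$. Equivalently,
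\[
y=\big(u-(\varphi-e)/K\big)_+,\qquad\bar y=(-u+\bar e/K)_+.
\]
Hence $K(u_+-y)=\Theta(\varphi-e)$ and $K(\bar y-u_-)=\bar\Theta\bar e$, where $\Theta$ and $\bar\Theta$ are diagonal matrices of secant slopes of $t\mapsto t_+$. (When the two points of a secant coincide, take a one-sided derivative.) Adding these identities gives $\mu=\Theta(\varphi-e)+\bar\Theta\bar e$, that is,
\[
\mu=(I-\Theta W^\top)^{-1}\big(\Theta O^\top-\Theta e+\bar\Theta\bar e\big).
\]
So $\|\varphi-e\|\leq\Lambda(1+\varepsilon)$, which shows that $(y,\Theta)$ is a run as claimed. Since $(I-\Theta W^\top)^{-1}\Theta=\Theta(I-W^\top\Theta)^{-1}$, we also have
\[
\nabla_xq-\mathcal J^\top=W'^\top(I-\Theta W^\top)^{-1}(\bar\Theta\bar e-\Theta e).
\]
This proves (a).

The bracket in \eqref{eq:q} equals $\varrho^2/2+\langle y,u_-\rangle+\langle\bar y,u_+\rangle$, which is at least $\varrho^2/2$. By \eqref{eq:stable}, $o\geq o^*(x)-\Lambda\varrho\geq o^*(x)-\Lambda^2-\varrho^2/4$. This gives the first inequality in (b). The second follows from \eqref{eq:stable} and $\|\bar y\|\leq\|u\|+\varrho$.
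\end{proof}

We now combine the scales into a single quadratic.

\begin{lemma}\label{lem:F}
There are a moderate $\bar\Lambda\geq10$ and a tolerance $\zeta$, depending only on $n$, with the following property. If $\bar\Lambda d\leq n$, there is a quadratic $F$ on $\R^n$ whose coefficients are affine functions of the codewords, these functions being determined by the public data, such that on the event $\mathcal U\cap\mathcal E$:
\\
(a) $\|\nabla^2F\|\leq\bar\Lambda$ and $F(0)\leq\bar\Lambda T$;
\\
(b) $F(Z)\geq\|Z\|^2/\bar\Lambda-\bar\Lambda T$ for all $Z\geq0$;
\\
(c) if the residual of $F$ on $\R^n_+$ at $Z$ is at most $1/\bar\Lambda$, and $\|Z'-Z\|\leq1/10$, then a fixed rounding rule recovers $P_T$ from $Z'$.
\end{lemma}
\begin{proof}
Let $\delta_1\leq\delta_0/(2m)$ be a tolerance depending only on $n$. Take the networks and the tolerance $\xi$ of Lemma \ref{lem:Gnet} with $\delta=\delta_1/32$. Let $\Lambda_1$ be a common constant for them in Lemma \ref{lem:backprop}, and set
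\[
K=2\Lambda_1/\xi,\qquad\varepsilon_1=\delta_1/(32\Lambda_1).
\]
Let $q_j(X_{\geq j-1},Y_j)$ be the quadratic \eqref{eq:q} for the $j$-th network, where $Y_j=(y,\bar y)$. By (N2), its only terms that are not affine in the memory matrices are the terms $\frac K2\|By_{g'}\|^2$, one for each reading group. We remove them by setting
\[
\tilde q_j=q_j+\frac K2\sum_g\big((1+\zeta)\|y_{g'}\|^2-\|By_{g'}\|^2\big),
\]
where $\zeta$ is chosen below. On $\mathcal E$, the added term is nonnegative, and its gradient has norm at most $2K\zeta\sum_g\|y_{g'}\|$. Define
\[
F=\sum_{j=0}^J2^j\Big(\tilde q_j(X_{\geq j-1},Y_j)+\frac{\delta_1}2\|X_j\|^2\Big)
\]
as a function of the scaled variables $Z_j=2^{j/2}(X_j,Y_j)$. There are at most $\Lambda d$ of them. We reach dimension $n$ by adding $Z_i^2/2$ for each unused coordinate; these coordinates play no further role.

\smallskip
\noindent\emph{Proof of (a).} The argument of $\tilde q_j$ is $2^{-j/2}S_jZ$ for a matrix with $\|S_j\|\leq\sqrt2$, because it involves only levels $i\geq j-1$. So the $j$-th term has Hessian of norm at most $2\|\nabla^2\tilde q_j\|+1$, which is moderate. Also $\tilde q_j(0)$ is moderate and $\sum_j2^j\leq2T$.

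\smallskip
\noindent\emph{Proof of (b).} The exact outputs are at least $-(2J+3)$ by Lemma \ref{lem:Gnet}. Moreover, $\sum_j2^j\|X_{\geq j-1}\|^2\leq4\sum_j2^j\|X_j\|^2$. Therefore Lemma \ref{lem:backprop}(b) gives
\[
F\geq\sum_j2^j\Big(\frac{\varrho_j^2}4+\frac{\delta_1}2\|X_j\|^2-\Lambda\Big),\qquad
\sum_j\|Z_j\|^2\leq\Lambda\sum_j2^j\big(1+\|X_j\|^2+\varrho_j^2\big),
\]
and (b) follows.

\smallskip
\noindent\emph{Proof of (c).} Take $\bar\Lambda\geq4/\varepsilon_1$. In the variables $(X_j,Y_j)$, the residual of $2^{-j}F$ is then at most $\varepsilon_1/4$. Let $\varepsilon$ be the residual of the unmodified $q_j$ in $Y_j$. By (N2), \eqref{eq:stable} and Lemma \ref{lem:backprop}(a), we have $\|y_{g'}\|\leq\Lambda(1+\varepsilon)$ for every reading group. Hence
\[
\varepsilon\leq\varepsilon_1/4+\zeta\Lambda_2(1+\varepsilon),
\]
with a moderate $\Lambda_2\geq1$ independent of $\zeta$. The choice $\zeta=\varepsilon_1/(4\Lambda_2)$ gives $\varepsilon\leq\varepsilon_1$. So Lemma \ref{lem:backprop}(a) provides a $\xi$-run, and Lemma \ref{lem:Gnet} yields
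\[
\|\nabla_X\tilde q_j+\nabla(G_j\circ\varsigma)\|\leq\delta_1/32+\Lambda_1\varepsilon_1=\delta_1/16.
\]
The block $X_j$ occurs only in the terms of index $i\leq j+1$, whose weights $2^i$ sum to at most $4\cdot2^j$. By \eqref{eq:G},
\[
\big\|2^{-j}\nabla_{X_j}F-\delta_1X_j+2^{-j}\nabla_{X_j}(V\circ\varsigma)\big\|\leq\delta_1/4.
\]

Let $t$ be an entry of $X_j$, and let $2^jv$ be the corresponding partial derivative of $V$ at $\varsigma(X)$. Then $g=\delta_1t-\varsigma'(t)v$ satisfies $g\geq-\delta_1/2$, and also $g\leq\delta_1/2$ if $t>0$. Since $\varsigma'=0$ on $[1,\infty)$, this forces $t<1$. We claim that
\begin{equation}\label{eq:FW}
(y-\varsigma(t))\,v\leq2\delta_1\qquad\text{for all }y\in[0,1].
\end{equation}
If $v\geq0$, the left-hand side is at most $(1-t)^2v\leq\varsigma'(t)v=\delta_1t-g\leq2\delta_1$. If $v<0$ and $t=0$, it is nonpositive. If $v<0$ and $t>0$, then $\delta_1t\leq g\leq\delta_1/2$. So $t\leq1/2$ and $\varsigma'(t)\geq1$, which gives $|v|\leq g\leq\delta_1/2$. This proves \eqref{eq:FW}.

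Summing \eqref{eq:FW} over the $m$ entries of a register gives the hypothesis of Lemma \ref{lem:landscape}. Hence $\|w_J-P_T\|_1\leq1/8$. The entries of $X$ that parametrize $w_J$ are therefore below $0.07$ where $P_T$ has a zero, and above $0.64$ where it has a one. Rounding the corresponding entries of $2^{-J/2}Z'$ gives $P_T$.
\end{proof}

\section{Worst-Case Complexity Bounds}\label{sec:4}

Combining the previous lemmas, we obtain the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $n_0$ with the following property. Let $n\geq n_0$ and $L\Gamma\epsilon^{-2}\geq\log^Cn$, and suppose that $\Omega$ satisfies A1. If a method with a budget of $Q$ linear measurements succeeds with probability at least $1/2$ for every $f$ satisfying A2, then
\[
Q\geq\frac{\min\{n^2,\ nL\Gamma\epsilon^{-2}\}}{\log^Cn}.
\]
\end{theorem}
\begin{proof}
We may assume that $Q\leq n^2$. Take $\bar\Lambda$ and $\zeta$ from Lemma \ref{lem:F}. Let $d$, and then $T$, be the largest powers of two such that
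\[
d\leq\frac n{\bar\Lambda},\qquad T\leq\min\Big\{\frac{c_0\zeta^2d}4,\ \frac{L\Gamma\epsilon^{-2}}{37\bar\Lambda^6}\Big\}.
\]
If $C$ and $n_0$ are large enough, these values meet all the requirements of Section \ref{sec:3}. Define
\[
\alpha=\frac{2\bar\Lambda^2\epsilon}L,\qquad f(x)=\frac{L\alpha^2}{\bar\Lambda}\,F(x/\alpha).
\]
Suppose that $\mathcal U\cap\mathcal E$ holds. By Lemma \ref{lem:F}(a) and (b), we have $\|\nabla^2f\|\leq L$ and $f(0)-\inf_\Omega f\leq8\bar\Lambda^4T\epsilon^2/L\leq\Gamma$. So $f$ satisfies A2.

Let $x$ be $\epsilon$-stationary, and put $Z=x^+/\alpha$ and $Z'=x/\alpha$. Then $\|Z-Z'\|\leq1/(2\bar\Lambda^2)\leq1/10$. By Lemma \ref{lem:measures}(c), the residual of $F$ on $\Omega/\alpha$ at $Z$ is at most $1/\bar\Lambda$. Since $0\in\Omega$, it follows that $\langle\nabla F(Z),Z\rangle\leq\|Z\|$. On the other hand, $F$ is a quadratic that is bounded below on the ray through $Z$, so it is convex on that ray. Hence
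\[
\|Z\|\geq\langle\nabla F(Z),Z\rangle\geq F(Z)-F(0)\geq\|Z\|^2/\bar\Lambda-2\bar\Lambda T.
\]
This gives $\|Z\|\leq3\bar\Lambda\sqrt T$, and so $\|x^+\|\leq6\bar\Lambda^3\sqrt T\epsilon/L<\sqrt{\Gamma/L}$. By A1, the sets $\Omega$ and $\R^n_+$ coincide near $x^+$ and have the same normal cone there. Thus Lemma \ref{lem:F}(c) applies, and rounding $Z'$ gives $P_T$.

Given the public data, each linear measurement of $f$ is obtained from one linear measurement of the codewords. Run the method on $f$ and round each point of its list. The resulting list contains $P_T$ with probability at least $\frac12(\frac{31}{32}-o(1))$. By Lemma \ref{lem:simulation}, applied for each value of the public data, the same is achieved up to $o(1)$ by an algorithm that reads at most $s^{18}Q/d$ cells. This probability exceeds $1/16$, so Lemma \ref{lem:pointer} gives $s^{18}Q/d>T-2\geq T/2$. Therefore
\[
Q\geq\frac{dT}{2s^{18}}\geq\frac{n\min\{n,\ L\Gamma\epsilon^{-2}\}}{\Lambda},
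\]
which proves the theorem.
\end{proof}

Together with Lemmas \ref{lem:measures} and \ref{lem:upper}, Theorem \ref{thm:main} determines the evaluation complexity of the class.

\begin{corollary}\label{cor:values}
Under the conditions of Theorem \ref{thm:main}, the optimal worst-case number of function evaluations is $\min\{n^2,nL\Gamma\epsilon^{-2}\}$, up to a power of $\log n$. This holds for each of the criteria $\chi\leq\epsilon$, $\psi_{\epsilon/L}\leq\epsilon$ and $\res\leq\epsilon$, for deterministic and randomized methods, and for relaxable and unrelaxable constraints.
\end{corollary}

Table \ref{tab:1} compares this result with the two neighboring classes.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Quadratics satisfying A2} & \textbf{Function evaluations} & \textbf{Source}\\ \hline
$\Omega=\R^n$ & $\mathcal O(\min\{n^2,\ n\sqrt{L\Gamma}\epsilon^{-1}\})$ & \cite{KF}\\ \hline
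$f$ convex, $\Omega$ as in A1 & $\mathcal O(\min\{n^2,\ n\sqrt{L\Gamma}\epsilon^{-1}\})$ & \cite{LPR}\\ \hline
$f$ arbitrary, $\Omega$ as in A1 & $\widetilde\Theta(\min\{n^2,\ nL\Gamma\epsilon^{-2}\})$ & Corollary \ref{cor:values}\\ \hline
\end{tabular}
\caption{Cost of an $\epsilon$-stationary point in the range of Theorem \ref{thm:main}. The first two rows combine the cited gradient methods with finite differences or interpolation. The tilde hides powers of $\log n$.}
\label{tab:1}
\end{table}

The derivatives of a quadratic vanish beyond order two. Consequently, the lower bound persists under any Lipschitz assumption on the Hessian or on higher derivatives.

\begin{corollary}\label{cor:smooth}
Consider a class of functions on $[0,1]^n$ that contains the quadratics satisfying A2 with $L=\Gamma=1$. Suppose that $\mathcal O(n^a\epsilon^{-b})$ evaluations suffice to find an $\epsilon$-stationary point with probability $1/2$, for all $n$ and all $\epsilon\in(0,1)$. Then $2a+b\geq4$. In particular, no bound $\mathcal O(n\epsilon^{-b})$ with $b<2$ holds.
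\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} with $\epsilon=n^{-1/2}$ and let $n\to\infty$.
\end{proof}

\begin{remark}\label{rem:radius}
When its estimate of $L$ is exact, TRFD-S admits any maximal radius $\Delta_{\max}\geq\epsilon/L$, and its bound for reaching $\psi_{\Delta_{\max}}\leq\epsilon$ does not depend on $\Delta_{\max}$ \cite{DG}. By Corollary \ref{cor:values}, this bound is optimal up to a power of $\log n$ at $\Delta_{\max}=\epsilon/L$, already for quadratics on a box satisfying A1, whenever $\log^Cn\leq L\Gamma\epsilon^{-2}\leq n$. For $r>\epsilon/L$, the condition $\psi_r\leq\epsilon$ is weaker. In that case, Lemma \ref{lem:measures}(b) and Theorem \ref{thm:main} give only the lower bound $\min\{n^2,n\Gamma/(r\epsilon)\}/\log^Cn$, provided that $\Gamma/(r\epsilon)\geq\log^Cn$. We do not claim that this is tight.
\end{remark}

\section{Conclusion}

We have shown that finding an $\epsilon$-stationary point of a nonconvex quadratic on the orthant, or on a sufficiently large box, takes $\min\{n^2,nL\Gamma\epsilon^{-2}\}$ function evaluations in the worst case, up to a power of $\log n$. The result requires $n$ to be large and $L\Gamma\epsilon^{-2}$ to exceed a fixed power of $\log n$. In this range, finite differences are nearly optimal until it becomes affordable to interpolate the whole objective. An explanation of the practical gains of quasi-Newton and underdetermined interpolation models under bound constraints must therefore use more than the accuracy of quadratic models. It remains open whether the logarithmic factors can be removed, and what the complexity is for $\psi_r$ with a fixed radius $r$.

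\end{document}
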